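# A SHORT PROOF OF THE RECOVERY THEOREM FOR COMPRESSIVE SENSING WITH LOCAL GEOMETRIC FEATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose an $N$-pixel image consists of $k\ge C\log N$ small, well-separated objects with distinguishable features, plus noise that is sufficiently small in total. A theorem of Gupta, Indyk, Price and Rachlin locates half of the objects, with probability at least $3/4$, using a random binary matrix with $O(k\log_k N)$ rows and column sparsity $O(\log_k N)$. This note gives a short, self-contained proof. Clustering with outliers is replaced by nearest-neighbor lookups from one reference array, and the analysis reduces to one expectation bound. Recovery takes $O(k^2\log_k N+k\log_k^3N)$ operations.

## References Cited

[1] B. Gardiner, R. Gupta, P. Indyk, E. Price, Y. Rachlin, C. Yu, *Compressive sensing with local geometric features*, U.S. Patent 9,213,916 B2, 2015.

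[2] R. Gupta, P. Indyk, E. Price, Y. Rachlin, *Compressive sensing with local geometric features*, SoCG 2011. Numbering follows arXiv:1208.2447.

[3] M. Charikar, S. Khuller, D. Mount, G. Narasimhan, *Algorithms for facility location problems with outliers*, SODA 2001.

[4] M. Giesbrecht, D. Roche, *Diversification improves interpolation*, ISSAC 2011; arXiv:1101.3682.

[5] A. Arnold, M. Giesbrecht, D. Roche, *Sparse interpolation over finite fields via low-order roots of unity*, ISSAC 2014; arXiv:1401.4744.

[6] J. L. Carter, M. Wegman, *Universal classes of hash functions*, J. Comput. Syst. Sci. 18, 1979.

[7] L. Welch, E. Berlekamp, *Error correction for algebraic block codes*, U.S. Patent 4,633,470, 1986.

[8] P. Gemmell, M. Sudan, *Highly resilient correctors for polynomials*, Inform. Process. Lett. 43, 1992.

## BACKGROUND

### 1. Field

This note concerns locating small objects, such as stars, from a few sums of pixel values, when each pixel may enter only a few sums.

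### 2. Description of Background

The result in question is Theorem 15 of [1], which appeared earlier as Theorem 10 of [2]. Both give the same proof, and I know of no simpler one in the literature.

That proof divides the image into cells and hashes them into several arrays, so that the addresses of a cell form a codeword. It develops a notion of approximately pairwise-independent codes to control collisions. It then pools the heavy buckets of all arrays and partitions them with the approximation algorithm of [3] for $k$-center with outliers. Finally, it bounds the errors and erasures in the resulting clusters and invokes a decoder. The running time given in [2] is $O(k^3\log_k^3N)$.

The shifted grid, the use of codewords as addresses, the recognition of objects by their features, and the notion of a preserved cell are retained here from [1, 2]. The experiments in [1] also replace clustering by a greedy pairing of two arrays, but prove no guarantee for it.

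A reference array has a precedent in sparse interpolation. Giesbrecht and Roche [4] read distinct coefficients from one modular image of a polynomial and look them up in the others. Their images are collision-free and have size at least quadratic in the sparsity. The method of [5] allows collisions and matches exact values over a finite field. Here the arrays have size $O(k)$, and both collisions and noise can imitate an object.

Hashing by a random linear map is standard [6]. The decoder below is that of Welch and Berlekamp [7], in the form popularized by [8].

## SUMMARY

The recovery method takes the $k$ heaviest buckets of one array. For each of them, it records the address of the most similar bucket in every other array, and decodes that list of addresses.

Suppose an object's own buckets are accurate but its lookup goes wrong. Then the chosen bucket must be corrupted and must resemble that object. Since the objects are distinguishable, **one corrupted bucket can mislead at most one such lookup**. Counting corrupted buckets therefore bounds the number of wrong symbols directly.

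This removes the clustering algorithm, the proof that a good clustering exists, and the accounting of outliers and erasures. A random invertible matrix replaces the framework of independent codes. The only outside facts used are elementary algebra, Bertrand's postulate and Markov's inequality.

## DETAILED DESCRIPTION

### 1. Class of Images

The model is that of [1]. It has two small constants, $\alpha=w/w'$ and the noise level $\gamma$, which [1] leaves to be fixed by the analysis. Here both are at most $\varepsilon$, where $0<\varepsilon\le 1/1000$ is any fixed constant.

**Separation.** The image $x$ has $N=n^2$ pixels and is the sum of $k\ge2$ objects. Each object occupies a $w\times w$ box. The top-left corners of the boxes are at pairwise $\ell_\infty$-distance at least $w'$, where $w,w'$ are constants with $w/w'\le\varepsilon$.

Lay a grid of $w'\times w'$ *cells* over the image, with a uniformly random shift. Pad boundary cells with zeros, and write $x_c$ for the content of cell $c$. A fixed linear map $F$ sends the content of a cell to its *feature vector* in a normed space.

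**Distinguishability.** There is a $T>0$ such that, wherever an object is placed within an otherwise empty cell, its feature vector has norm greater than $T$. The feature vectors so obtained from two different objects are more than $T$ apart.

**Noise.** The observed image is $x'=x+\mu$, where $\sum_c\|F(\mu_c)\|<\varepsilon kT$ for the grid in use.

Let $S$ be the set of cells that contain a whole box, and let $S'\supseteq S$ be the set of cells that meet a box. The $k$ corners lie in different cells. Each box meets at most four cells and is cut by the grid with probability at most $2w/w'$. Hence

$$|S|\le k\le |S'|\le 4k,\qquad \mathbb E\,|S'\setminus S|\le 8\varepsilon k. \tag{1}$$

A cell of $S$ meets only one box. Indeed, take the cell to be $[0,w'-1]^2$. A box inside it has its corner in $[0,w'-w]^2$, and a box meeting it has its corner in $[1-w,w'-1]^2$. Such corners are less than $w'$ apart. Writing $f_c=F(x_c)$, distinguishability now gives:

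$$\text{the points }0\text{ and }f_c\ (c\in S)\text{ are pairwise more than }T\text{ apart.} \tag{2}$$

### 2. Code Construction

Put $r=\lceil\log_kN\rceil$ and $Q=\max(\lceil 8k/\varepsilon\rceil,\,3r)$. By Bertrand's postulate there is a prime $q$ with $Q<q\le2Q$. If $k\ge C\log N$ for a constant $C>0$, then $q=O(k)$.

There are at most $N\le q^r$ cells. Identify each cell $c$ with the vector in $\mathbb F_q^r$ formed by the base-$q$ digits of its index. Independently of the grid, choose a uniformly random invertible $r\times r$ matrix $M$ over $\mathbb F_q$. Let $P_c$ be the polynomial of degree less than $r$ with coefficient vector $Mc$, and set

$$g_i(c)=P_c(i),\qquad i=0,1,\dots,3r.$$

**Lemma 1.**

(a) *For $c\ne c'$ and every $i$, $\Pr_M[g_i(c)=g_i(c')]\le1/q$.*

(b) *Given $M$ and a word $(u_1,\dots,u_{3r})$ with $u_i\ne g_i(c)$ for at most $r$ indices, one can compute $c$ in $O(r^3)$ field operations.*

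*Proof.* (a) The difference $P_c-P_{c'}$ is uniform among the $q^r-1$ nonzero polynomials of degree less than $r$. Exactly $q^{r-1}-1$ of these vanish at $i$.

(b) By Gaussian elimination, find polynomials $E,V$, not both zero, with

$$\deg E\le r,\qquad \deg V<2r,\qquad V(i)=u_iE(i)\quad(1\le i\le 3r).$$

They exist because this is a homogeneous system of $3r$ equations in $3r+1$ unknowns. The polynomial $V-P_cE$ has degree less than $2r$ and at least $2r$ roots, so $V=P_cE$. In particular $E\ne0$. Compute $P_c=V/E$ and apply $M^{-1}$ to its coefficients. ∎

### 3. Measurement and Recovery

There are $3r+1$ arrays, each with $q$ buckets. Bucket $j\in\mathbb F_q$ of array $i$ stores the pixelwise sum

$$z^i_j=\sum_{c:\ g_i(c)=j}x'_c .$$

Together these sums form $Ax'$, where $A$ is a binary matrix with $w'^2q(3r+1)$ rows and exactly $3r+1$ ones in each column.

The recovery algorithm knows the grid shift and $M$. It computes the feature vectors $y^i_j=F(z^i_j)$ and performs three steps, breaking ties arbitrarily.

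1. Select the $k$ buckets $b$ of array $0$ for which $\|y^0_b\|$ is largest.
2. For each selected $b$, form the word $(u_1,\dots,u_{3r})$ in which $u_i$ is the index $j$ minimizing $\|y^i_j-y^0_b\|$.
3. Apply the procedure of Lemma 1(b) to each word, discarding any word for which it yields no cell. Output the resulting set $D$, padded with arbitrary cells to size $k$.

### 4. Collisions

**Definition 2.** Array $i$ *preserves* a cell $c\in S$ if $\|y^i_{g_i(c)}-f_c\|\le T/6$. In that case its bucket $g_i(c)$ is *good*. A bucket is *light* if its feature vector has norm at most $T/6$, and *bad* if it is neither good nor light.

By (2), the good buckets of an array correspond one-to-one to the cells it preserves, and their feature vectors have norm greater than $5T/6$.

**Lemma 3.** *For each $i$ there is a random variable $Z_i$, with $\mathbb E Z_i\le16\varepsilon k$, such that array $i$ preserves at least $k-Z_i$ cells and has at most $Z_i$ bad buckets.*

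*Proof.* Call a cell of $S'$ *lucky* if it belongs to $S$ and shares its bucket in array $i$ with no other cell of $S'$. Let $L$ be the number of unlucky cells of $S'$. By (1), and by Lemma 1(a) applied for each fixed grid,

$$\mathbb EL\le 8\varepsilon k+(4k)^2/q\le10\varepsilon k.$$

Call bucket $j$ *noisy* if $\sum_{g_i(c)=j}\|F(\mu_c)\|>T/6$. At most $6\varepsilon k$ buckets are noisy. Put $Z_i=L+6\varepsilon k$.

By linearity of $F$, a bucket that is not noisy is good if it receives a lucky cell, and light if it receives no cell of $S'$. There are at least $k-L$ lucky cells, all in different buckets, so at least $k-Z_i$ buckets are good. Every bad bucket is noisy or receives an unlucky cell, so at most $Z_i$ buckets are bad. ∎

### 5. Analysis

**Step 1.** Every good bucket is heavier than every light one. The selection therefore contains all the good buckets of array $0$, or else contains no light bucket. In either case, Lemma 3 shows that at least $k-Z_0$ selected buckets are good.

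Let $K\subseteq S$ be the set of cells corresponding to the selected good buckets. For $c\in K$, put $v_c=y^0_{g_0(c)}$ and let $u^c$ be the word formed from that bucket. Then

$$|K|\ge k-Z_0,\qquad \|v_c-f_c\|\le T/6\quad(c\in K).$$

**Step 2.** The next lemma counts the wrong lookups in one array.

**Lemma 4.** *For each $i\ge1$, at most $2Z_i$ cells $c\in K$ have $u^c_i\ne g_i(c)$.*

*Proof.* Since $|S|\le k$, at most $Z_i$ cells of $K$ are not preserved by array $i$. Suppose that $c\in K$ is preserved, but $j=u^c_i$ differs from $g_i(c)$. By the choice of $j$,

$$\|y^i_j-v_c\|\le\|y^i_{g_i(c)}-v_c\|\le T/3,\qquad\text{so}\qquad \|y^i_j-f_c\|\le T/2 .$$

If bucket $j$ were light or good, then $f_c$ would be within $T/2+T/6$ of $0$ or of some $f_{c'}$ with $c'\in S\setminus\{c\}$, contrary to (2). So bucket $j$ is bad. Again by (2), $y^i_j$ is within $T/2$ of $f_c$ for at most one $c\in S$. Thus each of the at most $Z_i$ bad buckets accounts for at most one such cell. ∎

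**Step 3.** The words $u^c$, $c\in K$, contain at most $2\sum_{i=1}^{3r}Z_i$ errors in total. By Lemma 1(b), a cell $c\in K$ belongs to $D$ unless its word has more than $r$ errors. Consequently

$$0\le k-|D\cap S|\le Z_0+\frac2r\sum_{i=1}^{3r}Z_i .$$

The right side has expectation at most $7\cdot16\varepsilon k=112\varepsilon k$. By Markov's inequality, it exceeds $k/2$ with probability at most $224\varepsilon<1/4$. No independence between the arrays is needed.

For the running time, count arithmetic operations and evaluations of $F$ and the norm at unit cost. Steps 1 and 2 take $O(kqr)$ operations, and decoding takes $O(kr^3)$. This proves the theorem.

**Theorem 5** (Theorem 15 of [1]). *Fix $C>0$. Let $k\ge C\log N$, and let the image $x$ with $k$ objects and the noise $\mu$ satisfy the conditions of Section 1. There are a distribution over binary $m\times N$ matrices $A$ and a recovery algorithm, neither depending on $x$ or $\mu$, with these properties:*

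- *$m=O(k\log_kN)$, and $A$ has column sparsity $O(\log_kN)$.*
- *Given $A(x+\mu)$, the algorithm returns a set $D$ of $k$ cells. With probability at least $3/4$, at least $k/2$ of these cells fully contain an object.*
- *The algorithm uses $O(k^2\log_kN+k\log_k^3N)$ operations.*

### 6. Conclusion

The theorem thus follows from one count of corrupted buckets and the triangle inequality. Under the same hypotheses, the proof also shows that at least $(1-112\varepsilon)k$ objects are located in expectation. The running time improves on the $O(k^3\log_k^3N)$ bound of [2], and the algorithm does not need to know the threshold $T$.
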